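# A short proof of the oracle property for robust variable selection in finite mixture regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Karunamuni (2018) select variables in finite mixture regression (FMR) models by minimizing a penalized Hellinger distance. Their main theorem asserts that the estimator is sparse and asymptotically normal. We give a short, self-contained proof under weaker regularity conditions. It rests on one expansion of the Hellinger score, valid for every estimator that fits the data at least as well as the true parameter. For bandwidths of order $n^{-\kappa}$ with $1/4\le\kappa<1/2$, we obtain the theorem as stated, apart from a misprint in the covariance. In the rest of the stated range, $1/8<\kappa<1/4$, an example shows that both assertions are false, and the same proof gives corrected versions.

**Keywords** Finite mixture regression models · Variable selection · Hellinger distance · Oracle property

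## 1 Introduction

This paper concerns the large-sample behavior of a robust variable selection method for FMR models. In such a model, a response $Y\in\mathbb R$ has, given covariates $X=x\in\mathbb R^p$, the density

$$f_\theta(y|x)=\sum_{j=1}^J\alpha_j\,g(y,x^T\beta_j,\gamma_j).\tag{1}$$

Here $J$ is fixed, each $g(\cdot,z,u)$ is a Lebesgue density, and the weights $\alpha_j$ are positive and sum to one. The parameter $\theta$ consists of $\alpha_1,\dots,\alpha_{J-1}$, the vectors $\beta_j=(\beta_{j1},\dots,\beta_{jp})^T$ and the scalars $\gamma_j$. A procedure has the *oracle property* (Fan and Li 2001) if it finds the zero coefficients and estimates the other parameters as well as if those zeros were known.

Penalized likelihood methods for (1) were developed by Khalili and Chen (2007) and Städler et al. (2010); see Khalili et al. (2026) for overspecified mixtures. A robust alternative to the likelihood is the minimum Hellinger distance (MHD) method of Beran (1977). Its unpenalized theory was extended by Tamura and Boos (1986), Hooker (2016) and Kuchibhotla and Basu (2017), among others, and to FMR models by Tang and Karunamuni (2013). Tang and Karunamuni (2018), cited below as TK, added a folded concave penalty. Their Theorem 3 states the oracle property of the resulting estimator.

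The proof in TK is the only one we know. It obtains consistency from the continuity of a penalized functional. Separate Taylor expansions then produce a local optimizer, show that it is sparse, identify it with the global optimizer and give its limit law. The underlying analysis, including the convergence of a random Hessian, is referred to Theorems 2.1 and 3.1–3.3, Lemma 3.1 and formula (A.26) of Tang and Karunamuni (2013).

We work with the global optimizer throughout. Any estimator that fits at least as well as the true parameter is within $o_p(n^{-1/4})$ of it. At that distance the score is linear up to $o_p(n^{-1/2})$. This applies to both the initial and the penalized estimator, and the theorem follows from their first-order conditions. Second derivatives in $\theta$ need only be bounded, so no Hessian has to converge. The only limit theorems used are the law of large numbers, the central limit theorem, dominated convergence and Scheffé's lemma.

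Several ingredients are borrowed. The $L_2$ treatment of root densities and the identity that linearizes them are due to Beran (1977). Truncation to a growing interval goes back to Tamura and Boos (1986), and weighted Hellinger bounds are used by Hooker (2016). The conditions of TK are evidently designed for such a bound, and we claim no novelty for Lemma 1(i). The role of the rate $n^{-1/4}$ is familiar in semiparametric theory (Newey 1994). The use of a good initial estimator to separate the penalty weights follows Zou and Li (2008) and Fan et al. (2014). Our account of Tang and Karunamuni (2013) relies on its description in TK.

Section 2 states the theorem. Section 3 shows that the published statement must be amended for large bandwidths, and Sect. 4 contains concluding remarks. Conditions and proofs are in the Appendix.

## 2 Penalized MHD variable selection

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X$ has distribution $\eta$ and (1) holds with parameter $\theta_0\in\Theta$. For a kernel $K$ and a bandwidth $h=b_0n^{-\kappa}$, $b_0>0$, put $K_h(y)=K(y/h)/h$ and

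$$f_\theta(y)=\int f_\theta(y|x)\,d\eta(x),\qquad f_{\theta,n}(y)=\frac1n\sum_{i=1}^nf_\theta(y|X_i),\qquad \hat f_n(y)=\frac1n\sum_{i=1}^nK_h(y-Y_i).\tag{2}$$

Let $D_n(\theta)=\|f_{\theta,n}^{1/2}-\hat f_n^{1/2}\|^2$, where $\|\cdot\|$ is the $L_2$-norm. The initial estimator $\theta^{(0)}$ minimizes $D_n$ over $\Theta$.

Of the folded concave penalties in TK we use only the following properties, in which $a,a_1,a_2$ are positive constants:

$$p'_\lambda\ge0,\qquad p'_\lambda(t)\ge a_1\lambda\ \text{ for }0\le t\le a_2\lambda,\qquad p'_\lambda(t)=0\ \text{ for }t\ge a\lambda.\tag{3}$$

With weights $\omega_{jk}=p'_{\lambda_{nj}}(|\beta^{(0)}_{jk}|)$, the penalized MHD estimator is

$$\hat\theta\in\arg\min_{\theta\in\Theta}\{D_n(\theta)+2P_n(\theta)\},\qquad P_n(\theta)=\sum_{j=1}^J\alpha_j^{1/2}\sum_{k=1}^p\omega_{jk}|\beta_{jk}|.\tag{4}$$

Any measurable choices of the minimizers are allowed.

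Dots denote derivatives in $\theta$, and $f''$ is a derivative in $y$. Write $S_\theta=f_\theta^{1/2}$, $f=f_{\theta_0}$ and $\psi=\dot f_{\theta_0}/(4f)$. Define

$$H=-\int\ddot S_{\theta_0}f^{1/2},\qquad \Sigma=\int\psi\psi^Tf-E\big[E\{\psi(Y)|X\}\,E\{\psi(Y)|X\}^T\big].\tag{5}$$

With $\mu_2=\int v^2K(v)\,dv$, the smoothing bias and its leading term are

$$B_n=\int\psi\,(K_h*f-f),\qquad A_n=\tfrac12\mu_2h^2\int\psi f''.\tag{6}$$

Split $\theta$ into $\theta_1$ and $\theta_2$, where $\theta_2$ collects the coefficients $\beta_{jk}$ whose true value is zero. The blocks corresponding to $\theta_1$ are denoted by $\theta_{01}$, $H_1$, $\Sigma_1$, $A_{n1}$ and $B_{n1}$.

**Theorem 1** *Suppose that conditions* (A1)–(A5) *in the Appendix hold, as they do under the assumptions of Theorem 3 of TK. Let the penalties satisfy (3), with $\lambda_{nj}\to0$ and $n^{1/2}\lambda_{nj}\to\infty$ for every $j$. If $\kappa<1/4$, suppose also that $B_n=o(\lambda_{nj})$, for which $h^2=o(\lambda_{nj})$ suffices. Then the following hold.*

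(1) *Sparsity: $P(\hat\theta_2=0)\to1$.*

(2) *Asymptotic normality:*

$$n^{1/2}\big[H_1(\hat\theta_1-\theta_{01})-B_{n1}\big]\to_dN(0,\Sigma_1).\tag{7}$$

*If $\kappa\ge1/4$, then $B_{n1}$ may be replaced by $A_{n1}$ in (7). If $\kappa>1/4$, then*

$$n^{1/2}(\hat\theta_1-\theta_{01})\to_dN(0,H_1^{-1}\Sigma_1H_1^{-1}).$$

*Remark 1* For $\kappa\ge1/4$ these are exactly the conclusions of Theorem 3 of TK, except that the first integral in their $\Sigma_1$ lacks the factor $f$. That omission is a misprint. The printed integral diverges in the normal example of their Remark 5, while the covariance they compute there agrees with (5).

*Remark 2* Suppose that $f$ has four derivatives and $\int|\psi(y)|\sup_{|v|\le1}|f^{(4)}(y+v)|\,dy<\infty$. Taylor's formula then gives $B_n-A_n=O(h^4)=o(n^{-1/2})$. For such models, $A_{n1}$ may be used in (7) throughout $1/8<\kappa<1/2$.

## 3 Bandwidth restrictions

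For $\kappa<1/4$, Theorem 1 departs from the published statement in two ways: the tuning parameters must dominate the bias, and the centering is $B_{n1}$. Neither change can be omitted.

**Theorem 2** *Let $K$ satisfy* (A3), *let the penalty satisfy (3), and let $1/8<\kappa<1/4$. There is an identifiable model (1) with $J=p=1$, satisfying conditions* (C1)–(C6) *of TK, with the following properties.*

(1) *If $\lambda_{n1}=o(h^2)$, for example if $\lambda_{n1}=n^{-1/2}\log n$, then $P(\hat\theta_2=0)\to0$.*

(2) *If $\lambda_{n1}\to0$ and $h^2=o(\lambda_{n1})$, then $n^{1/2}[H_1(\hat\theta_1-\theta_{01})-A_{n1}]\to_P\infty$.*

Identifiability is meant for the given $\eta$, as in Theorem 1 of TK. The published proof takes the score at $\theta_0$ to be $O_p(n^{-1/2})$, whereas it is $B_n+O_p(n^{-1/2})$. In part (1), this bias pushes the initial estimate of a zero coefficient beyond $a\lambda_{n1}$, so that the coefficient is not penalized. In part (2), the difference $B_{n1}-A_{n1}$ is $o(h^2)$ but is much larger than $n^{-1/2}$.

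## 4 Concluding remarks

The oracle property of (4) follows from three $L_2$ estimates and one expansion of the score. A single envelope replaces the ten tail conditions in (C2) of TK and the three integral conditions in (C6). The bound on $f(y+v)/f(y)$ in their (C5), which fails for Gaussian tails, is not needed. The proof of Theorem 1 also shows that, with probability tending to one, $\hat\theta$ is itself an unpenalized MHD estimator in the true submodel. As in TK, both $p$ and $J$ are fixed.

## Appendix

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_1$ for the $L_1$-norm, and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, taken coordinatewise. The constant $C$ may change from line to line, and $n$ is large enough that $h\le1$. Put $w=1+|\psi|$. The conditions are as follows.

**(A1)** $\Theta$ is compact and $\theta_0$ is an interior point. The density $f_\theta(y|x)$ is continuous in $\theta$, the equality $f_\theta=f$ a.e. holds only for $\theta=\theta_0$, and $H$ is positive definite.

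**(A2)** On a closed ball $\mathcal N\subset\Theta$ centered at $\theta_0$, and for $\eta$-almost all $x$, $f_\theta(y|x)$ is positive and twice continuously differentiable in $\theta$, and

$$f_\theta(y|x)+\frac{|\dot f_\theta(y|x)|^4}{f_\theta(y|x)^3}+\frac{|\ddot f_\theta(y|x)|^2}{f_\theta(y|x)}+\frac{f_{\theta_0}(y|x)^3}{f(y)^2}\le F(y,x),\qquad\iint F\,d\eta\,dy<\infty.\tag{8}$$

**(A3)** $K$ is a bounded symmetric density vanishing outside $[-M,M]$.

**(A4)** $f$ is twice differentiable and $\int w^2f^{1/2}<\infty$. For all $y$ and $|v|\le M$, we have $f(y+v)\le Cf^{1/2}(y)$ and $|f''(y+v)|\le Cf^{7/8}(y)$.

**(A5)** $1/8<\kappa<1/2$, and there are $L_n\to\infty$ such that $nP(|Y|>L_n/2)\to0$ and $\int_{|y|\le L_n}w=o(n^{1/2}h)$.

**The assumptions of TK imply (A1)–(A5).** Condition (A1) is contained in their standing assumptions, (C1) and (C2). They use the interiority of $\theta_0$ tacitly, in expanding around it and setting derivatives to zero. For identifiability up to relabeling, see Remark 3. Condition (A3) is (C3).

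For (A2), note that (C1) requires $\max_{i\le n}|X_i|=O_p(1)$. Since $P(\max_i|X_i|\le L)=P(|X|\le L)^n$, this confines $X$ to a ball. Let $\tilde g(y)$ be the infimum of $g(y,x^T\beta_j,\gamma_j)$ over this ball, over $j$, and over $\theta$ in a small $\mathcal N$. For $r=0,1,2$, let $g_r^*(y,x)$ be the supremum, over $j$ and $\theta\in\mathcal N$, of the absolute values of the partial derivatives of $g$ of order $r$ in $(z,u)$, evaluated at $(y,x^T\beta_j,\gamma_j)$. Consider

$$g_0^*+\frac{(g_1^*)^4}{\tilde g^3}+\frac{(g_1^*)^2+(g_2^*)^2}{\tilde g}.$$

By (C2), this function is bounded for bounded $y$ and has finite tail integrals, so it is $d\eta\,dy$-integrable. A multiple of it bounds the first three terms of (8), because

$$\tilde g\le f_\theta(y|x)\le g_0^*,\qquad|\dot f_\theta(y|x)|\le C\{f_\theta(y|x)+g_1^*\},\qquad|\ddot f_\theta(y|x)|\le C(g_1^*+g_2^*).$$

Put $g_j(y)=\int g(y,x^T\beta_{0j},\gamma_{0j})\,d\eta(x)$, so that $f\ge\alpha_{0j}g_j$. Since $t^3\le1+t^4$, the fourth term of (8) is at most $f+C\sum_jg(y,x^T\beta_{0j},\gamma_{0j})^4/g_j^3$. This is integrable by (C6).

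The pointwise bounds in (A4) and the finiteness of $\int|\psi|^2f^{1/2}$ come from (C4). Condition (C5) provides $m$ and $l$ such that

$$E|Y|^m<\infty,\qquad\frac1m<l<\frac{1-2\kappa}6,\qquad\int_{|y|\le n^l}\frac{|\dot g_j|}{g_j}=o(n^{1/2}h),$$

where $\dot g_j$ is the gradient in $(\beta_j,\gamma_j)$. As $EY^2<\infty$, the Cauchy–Schwarz inequality gives $\int f^{1/2}<\infty$, which completes (A4). Finally, $w\le C(1+\sum_j|\dot g_j|/g_j)$ and $n^l=o(n^{1/2}h)$. Together with Markov's inequality, this gives (A5) with $L_n=n^l$.

**Immediate consequences of the conditions.** Write $S_{\theta,n}=f_{\theta,n}^{1/2}$ and

$$f_n=f_{\theta_0,n},\qquad s=f^{1/2},\qquad s_n=f_n^{1/2},\qquad\hat s=\hat f_n^{1/2}.$$

The derivatives $\dot f,\dot f_n,\dot s,\dot s_n$ are taken at $\theta_0$; thus $\dot s=2\psi s$. By (8), $F$ dominates $|\dot f_\theta(y|x)|$ and $|\ddot f_\theta(y|x)|$, so we may differentiate under the integrals. In particular $\int\ddot f_{\theta_0}=0$, which gives $H=\int\dot s\dot s^T$.

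Let $G_n(y)=\{n^{-1}\sum_iF(y,X_i)+EF(y,X)\}^{1/2}$. Then $\|G_n\|=O_p(1)$. The function $(u,v)\mapsto|u|^k/v^{k-1}$ is convex on $v>0$ for $k=2,4$. By Jensen's inequality, the first three terms of (8) are therefore at most $G_n^2$ when $f_\theta(y|x)$ is replaced by $f_{\theta,n}$ or $f_\theta$. Differentiating the square root gives, on $\mathcal N$,

$$|\dot S_{\theta,n}|^2\le S_{\theta,n}G_n,\qquad|\dot s|^2\le sG_n,\qquad|\ddot S_{\theta,n}|\le\frac{|\ddot f_{\theta,n}|}{2f_{\theta,n}^{1/2}}+\frac{|\dot f_{\theta,n}|^2}{4f_{\theta,n}^{3/2}}\le G_n.\tag{9}$$

Hence, for $\theta$ and $\theta+\Delta$ in $\mathcal N$,

$$\|S_{\theta+\Delta,n}-S_{\theta,n}-\Delta^T\dot S_{\theta,n}\|\le|\Delta|^2\|G_n\|,\qquad\|\dot S_{\theta+\Delta,n}-\dot S_{\theta,n}\|\le|\Delta|\,\|G_n\|.\tag{10}$$

It follows that $\nabla D_n=-2U_n$ inside $\mathcal N$, where the score is

$$U_n(\theta)=\langle\dot S_{\theta,n},\,\hat s-S_{\theta,n}\rangle.$$

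By (A4), $f$ is bounded, $\int w^2f<\infty$, and $\int wf^{3/4}\le(\int w^2f^{1/2})^{1/2}<\infty$. Taylor's formula, (A4) and the symmetry of $K$ give

$$|K_h*f-f|\le Ch^2f^{7/8},\tag{11}$$

and $h^{-2}(K_h*f-f)\to\mu_2f''/2$ pointwise. By dominated convergence,

$$B_n=A_n+o(h^2)=O(h^2).\tag{12}$$

**Lemma 1** *Under* (A2)–(A5),

$$\text{(i) }\int w(\hat s-s)^2=o_p(n^{-1/2}),\qquad\text{(ii) }\int w(s_n-s)^2=O_p(n^{-1}),\qquad\text{(iii) }\|\dot s_n-\dot s\|=O_p(n^{-1/4}).$$

*Proof* We use the inequality $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$.

(i) By (A5), with probability tending to one, $\hat s$ vanishes on $|y|>L_n$. That region then contributes

$$\int_{|y|>L_n}wf\le\Big(\int w^2f\Big)^{1/2}P(|Y|>L_n)^{1/2}=o(n^{-1/2}).$$

At each $y$, $\hat f_n$ has mean $K_h*f$ and variance at most $C(K_h*f)/(nh)$. By (11),

$$E(\hat s-s)^2\le\frac{2\operatorname{Var}\hat f_n}{K_h*f}+\frac{2(K_h*f-f)^2}{f}\le\frac C{nh}+Ch^4f^{3/4}.$$

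Multiply by $w$ and integrate over $|y|\le L_n$. By (A5), the result is $o(n^{-1/2})$.

(ii) Since $f_n$ is an average of independent terms with mean $f$, (8) gives

$$nE\int w(s_n-s)^2\le\iint w\,\frac{f_{\theta_0}(y|x)^2}{f(y)}\,d\eta\,dy\le\iint w\{f_{\theta_0}(y|x)F\}^{1/2}\,d\eta\,dy\le\Big(\int w^2f\cdot\iint F\Big)^{1/2}.$$

(iii) Multiplying the second and fourth terms of (8) shows that $|\dot f_{\theta_0}(y|x)|^2/f(y)\le F$. Hence $E\int|\dot f_n-\dot f|^2/f\le C/n$. The identity

$$(s_n+s)(\dot s_n-\dot s)=(\dot f_n-\dot f)-(s_n-s)(\dot s_n+\dot s)$$

and the bound $|\dot s_n+\dot s|^2\le2(s_n+s)G_n$ from (9) yield

$$|\dot s_n-\dot s|^2\le2|\dot f_n-\dot f|^2/f+4|s_n-s|G_n.$$

By (ii) and the Cauchy–Schwarz inequality, the integral of the right side is $O_p(n^{-1/2})$. □

Put $Z_n=n^{-1}\sum_i[\psi(Y_i)-E\{\psi(Y_i)|X_i\}]$. By the central limit theorem, $n^{1/2}Z_n\to_dN(0,\Sigma)$.

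**Lemma 2** *Assume* (A1)–(A5), *and let $\theta_n\in\Theta$ be any estimator with*

$$P\{D_n(\theta_n)\le D_n(\theta_0)\}\to1.\tag{13}$$

*Then $\theta_n-\theta_0=o_p(n^{-1/4})$ and*

$$U_n(\theta_n)=Z_n+B_n-H(\theta_n-\theta_0)+o_p(n^{-1/2}).\tag{14}$$

*Proof* Put $\Delta=\theta_n-\theta_0$. Lemma 1 gives $D_n(\theta_0)=o_p(n^{-1/2})$, so (13) implies

$$\|S_{\theta_n,n}-\hat s\|+\|S_{\theta_n,n}-s_n\|=o_p(n^{-1/4}).\tag{15}$$

*Consistency.* Let $\rho(\epsilon,x)\le2$ be the supremum of $\|f_\theta(\cdot|x)-f_{\theta'}(\cdot|x)\|_1$ over $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\epsilon$. Pointwise convergence of densities to a density implies $L_1$ convergence (Scheffé's lemma). So compactness and bounded convergence give $E\rho(\epsilon,X)\to0$ as $\epsilon\to0$. For fixed $\theta$, the law of large numbers and dominated convergence give

$$E\|f_{\theta,n}-f_\theta\|_1=2\int E(f_\theta-f_{\theta,n})_+\to0.$$

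Using a finite $\epsilon$-net, we get $\limsup_nE\sup_\theta\|f_{\theta,n}-f_\theta\|_1\le2E\rho(\epsilon,X)$ for every $\epsilon$, so this limit is zero. By (15), also $\|f_{\theta_n,n}-f_n\|_1\le2\|S_{\theta_n,n}-s_n\|\to_P0$. Hence $\|f_{\theta_n}-f\|_1\to_P0$. The continuous function $\theta\mapsto\|f_\theta-f\|_1$ on the compact set $\Theta$ vanishes only at $\theta_0$, so $\Delta\to_P0$.

*Rate.* By (10) and Lemma 1(iii),

$$\|S_{\theta_n,n}-s_n-\Delta^T\dot s\|\le O_p(1)\,|\Delta|\,(|\Delta|+n^{-1/4}).\tag{16}$$

With (15), this gives $(\Delta^TH\Delta)^{1/2}=\|\Delta^T\dot s\|\le o_p(n^{-1/4})+o_p(1)|\Delta|$. Thus $\Delta=o_p(n^{-1/4})$.

*Expansion.* Now (16) is $o_p(n^{-1/2})$, and $\|\dot S_{\theta_n,n}-\dot s\|=O_p(n^{-1/4})$ by (10) and Lemma 1(iii). Using (15) again,

$$U_n(\theta_n)=\langle\dot s,\hat s-S_{\theta_n,n}\rangle+o_p(n^{-1/2})=\langle\dot s,\hat s-s_n\rangle-H\Delta+o_p(n^{-1/2}).$$

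Multiply the identity $2s(\hat s-s_n)=\hat f_n-f_n-(\hat s-s)^2+(s_n-s)^2$ by $\psi$ and integrate. With $T_h\phi=K_h*\phi-\phi$, Lemma 1 gives

$$\langle\dot s,\hat s-s_n\rangle=\int\psi(\hat f_n-f_n)+o_p(n^{-1/2})=Z_n+\frac1n\sum_{i=1}^nT_h\psi(Y_i)+o_p(n^{-1/2}).$$

The last average has mean $B_n$. By Chebyshev's inequality, it remains to show that $E|T_h\psi(Y)|^2\to0$. For any $\phi$, Jensen's inequality and (A4) give

$$E|T_h\phi(Y)|^2\le2\int|\phi|^2(K_h*f+f)\le C\int|\phi|^2f^{1/2}.$$

The left side tends to zero when $\phi$ is continuous with compact support. Such functions are dense in $L_2(f^{1/2}dy)$, so it tends to zero for every $\phi$ in that space, and in particular for $\psi$. □

**Proof of Theorem 1** Assertions about the estimators are understood to hold with probability tending to one. Put $\delta_n=n^{-1/2}+|B_n|$. By (12) and the assumptions, $\delta_n=o(\lambda_{nj})$ for every $j$.

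The initial estimator satisfies (13). It is therefore consistent, so $U_n(\theta^{(0)})=0$, and (14) gives

$$\theta^{(0)}-\theta_0=H^{-1}B_n+O_p(n^{-1/2})=O_p(\delta_n).\tag{17}$$

By (3), $\omega_{jk}\ge a_1\lambda_{nj}$ if $\beta_{0jk}=0$, and $\omega_{jk}=0$ otherwise. Thus $P_n$ vanishes on $\{\theta_2=0\}$. In particular $P_n(\theta_0)=0\le P_n(\hat\theta)$, so $\hat\theta$ also satisfies (13), and Lemma 2 applies to it.

Put $\Delta=\hat\theta-\theta_0$. For $t$ near 1, $P_n(\theta_0+t\Delta)$ is a nonnegative combination of the functions $t\{\alpha_{0j}+t(\hat\alpha_j-\alpha_{0j})\}^{1/2}$. Their derivatives at $t=1$ are positive, because $\hat\alpha_j\to_P\alpha_{0j}>0$. Along this line, $D_n+2P_n$ is stationary at $t=1$, so $\Delta^TU_n(\hat\theta)\ge0$. By (14), this gives $\Delta^TH\Delta\le|\Delta|\,O_p(\delta_n)$. Hence $\Delta=O_p(\delta_n)$ and, by (14) again, $U_n(\hat\theta)=O_p(\delta_n)$.

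If $\beta_{0jk}=0$ but $\hat\beta_{jk}\ne0$, stationarity in this coordinate forces

$$|U_n(\hat\theta)|\ge\hat\alpha_j^{1/2}\omega_{jk}\ge a_1\hat\alpha_j^{1/2}\lambda_{nj}.$$

Since $\delta_n=o(\lambda_{nj})$, the probability of this event tends to zero. This proves sparsity.

Consequently $\hat\theta$ minimizes $D_n$ on $\Theta\cap\{\theta_2=0\}$, and the first block of $U_n(\hat\theta)$ is zero. The first block of (14) now reads

$$H_1(\hat\theta_1-\theta_{01})-B_{n1}=Z_{n1}+o_p(n^{-1/2}),$$

which proves (7). Finally, (12) gives $n^{1/2}(B_n-A_n)\to0$ if $\kappa\ge1/4$, and $n^{1/2}B_n\to0$ if $\kappa>1/4$. □

*Remark 3* Suppose that $\Theta$ is invariant under relabeling of the components and that $\theta_0$ is identified only up to relabeling. Then Lemma 2 holds at the copy of $\theta_0$ nearest to $\theta_n$. The weights separate according to the zeros of the copy $\theta_0'$ nearest to $\theta^{(0)}$, and $2P_n(\hat\theta)\le D_n(\theta_0')=o_p(\min_j\lambda_{nj})$. So the copy nearest to $\hat\theta$ has a zero coefficient wherever $\theta_0'$ does. All copies have equally many zero coefficients, so the two patterns agree. The proof continues with that copy, and Theorem 1 holds after relabeling $\hat\theta$.

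**Proof of Theorem 2** Take a smooth $\chi\not\equiv0$ supported in $[1/4,3/4]$, with $|\chi|\le1$. For $k\ge1$ put $\nu_k=e^{k^2}$ and $\chi_k(y)=\chi(y-k)\cos(\nu_ky)$. With a normalizing constant $c$, let

$$f(y)=c\Big\{\operatorname{sech}y+\sum_{k\ge1}e^{-k}\nu_k^{-2}\chi_k(y)\Big\}.$$

The sum is at most $e^{-1}\operatorname{sech}y$ in absolute value. Thus $f$ is a smooth density lying between two positive multiples of $e^{-|y|}$. Also $|f'|+|f''|\le Cf$.

Put $\zeta=\sum_k\chi_k-\int f\sum_k\chi_k$. Since $f''/f$ is not constant on $(-\infty,0)$, there is a smooth $\xi$ with compact support there such that $\int\xi f=0$ and $\int\xi f''\ne0$. Then $\int\zeta f=\int\xi\zeta f=0$. Let $X$ be uniform on $[0,2]$, and let $g(\cdot,z,u)$ be the density proportional to

$$f\exp\{z\xi+(u-1)\zeta\}.$$

The true parameter is $(\beta,\gamma)=(0,1)$, so that $\theta_2=\beta$, $\theta_1=\gamma$ and $f_{\theta_0}=f$. In the coordinates $(\beta,\gamma)$,

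$$\psi=\tfrac14(\xi,\zeta)^T,\qquad H=\tfrac14\operatorname{diag}\Big(\int\xi^2f,\int\zeta^2f\Big).$$

The map $\theta\mapsto\int\psi f_\theta$ has the nonsingular Jacobian $H$ at $\theta_0$. The model is therefore identifiable when $\Theta$ is a small closed ball around $\theta_0$.

For bounded $(z,u)$, the ratio $g/f$ is bounded above and away from zero, and each derivative of $g$ in $(z,u)$ is $O(f)$. Hence all integrands over $y$ in (C1), (C2) and (C6) of TK are $O(f)$, and the integrand in (C4) is $O(f^{1/2})$. The ratios in (C4) and (C5) are bounded, $Y$ has all moments, and the integrals in (C5) are $O(n^l)$. So (C1)–(C6) hold.

(1) Formula (17) holds for every minimizer of $D_n$, whatever the tuning parameter. Together with (12) and $n^{-1/2}=o(h^2)$, it gives

$$h^{-2}\beta^{(0)}\to_P\frac{\mu_2\int\xi f''}{2\int\xi^2f}\ne0.$$

Since $\lambda_{n1}=o(h^2)$, we have $\omega_{11}=0$ with probability tending to one. Then $\hat\theta$ also minimizes $D_n$, so $h^{-2}\hat\beta$ has the same nonzero limit.

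(2) By (7), it suffices to prove that $n^{1/2}(B_{n1}-A_{n1})\to\infty$. Put $R\phi=K_h*\phi-\phi-\mu_2h^2\phi''/2$. We have $\int Rf=0$ and $\|R\operatorname{sech}\|_1=O(h^4)$. Once $Mh<1/2$, the supports of $\chi_i$ and $R\chi_k$ are disjoint for $i\ne k$. Therefore

$$B_{n1}-A_{n1}=\frac14\int\zeta Rf=\frac c4\sum_{k\ge1}e^{-k}\nu_k^{-2}\langle\chi_k,R\chi_k\rangle+O(h^4).$$

Every term is nonnegative by Plancherel's identity, because $R$ has the Fourier multiplier

$$\int K(v)\big\{\cos(hvt)-1+(hvt)^2/2\big\}\,dv\ge0.$$

Moreover, $\langle\chi_k,R\chi_k\rangle\ge\mu_2h^2\|\chi_k'\|^2/2-2\|\chi_k\|^2$, and $\nu_k^{-2}\|\chi_k'\|^2\to\|\chi\|^2/2$ as $k\to\infty$. Keep only the term $k=\lceil(\log n)^{1/2}\rceil$, for which $\nu_k\ge n$. For some $c'>0$ and all large $n$,

$$n^{1/2}(B_{n1}-A_{n1})\ge c'n^{1/2-2\kappa}e^{-\sqrt{\log n}}-Cn^{1/2-4\kappa}.$$

The right side tends to infinity because $1/8<\kappa<1/4$. □
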